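# How Many Line Search Errors Can Subspace Minimization Correct?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoer and Yuan proposed to compensate for inexact line searches by minimizing a quadratic model on the span of the gradient and the last one or two steps. We determine how far this compensation goes when $m$ steps are kept. The objective is a strictly convex quadratic, the model is exact, the first direction is that of steepest descent, and there are no restarts. We give a necessary and sufficient condition on the positions of the inexact searches for the method to reproduce the conjugate gradient points on every such quadratic. In particular, an isolated run of $m-1$ errors of any size is corrected completely. One more error can destroy the conjugate gradient rate for ever. For $m\ge2$, prescribe any $m$ consecutive nonzero errors, preceded by at least $m+1$ searches, and let all other searches be exact. For every large $\kappa$ we construct a quadratic with condition number at most $\kappa$ on which each later iteration removes only a fraction $O(1/\kappa)$ of the error in the function value. The constant depends only on $m$ and the position of the run. For $m=1$, one error of size $O(\kappa^{-1/2})$ has this effect in four variables.

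**Key words:** unconstrained optimization, conjugate gradient, subspace, inexact line search, lower bound.

**Running title:** Line search errors in subspace minimization.

## 1. Introduction

We consider the unconstrained problem

$$\min_{x\in\Re^n} f(x)=\tfrac12x^TAx+b^Tx, \tag{1.1}$$

where $A$ is symmetric and positive definite, with condition number at most $\kappa$. Norms are Euclidean. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and

$$F(x)=2[f(x)-\min f]=\nabla f(x)^TA^{-1}\nabla f(x). \tag{1.2}$$

With exact line searches, the conjugate gradient method of Hestenes and Stiefel [6] solves (1.1) in at most $n$ iterations and needs $O(\sqrt\kappa)$ iterations per digit. Steepest descent can need a number of order $\kappa$.

Stoer and Yuan [12] observed that a line search error is never removed if all later directions are conjugate to the direction in which it was made. They therefore obtained the search direction by minimizing a quadratic model on

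$$\Omega_k=\mathrm{span}\{g_k,s_{k-1},\dots,s_{k-m}\}. \tag{1.3}$$

Their main algorithm has $m=1$, and their last section treats $m=2$. For the function (1.1), gradient differences give every entry of the model except $g_k^TAg_k$, which is replaced by an estimate $\rho_k$. Dai and Kou [4] proposed further estimates. Exact minimization on (1.3) goes back to Miele and Cantrell [9] and Cragg and Levy [2].

Other kinds of disturbance are known to slow down such methods. Crowder and Wolfe [3], Powell [11] and Yuan [14] analysed the linear convergence caused by a wrong first direction. Knyazev and Lashuk [7] showed that a preconditioner which changes at every iteration can reduce the rate to that of steepest descent.

The closest lower bound is due to Kuruzov, Dorofeev and Gasnikov [8]. They show that exact minimization over a window of $m$ gradients and steps can need order $\kappa/m$ iterations per digit on smooth strongly convex functions, when $\kappa/m^2$ is large. Their functions are not quadratic, since on (1.1) their methods coincide with conjugate gradients.

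There are also methods designed to terminate on quadratics without exact searches; see Dixon [5], Nazareth [10], and Ansari-Önnestam and Forsgren [1]. These results do not say which line search errors are corrected by minimization on (1.3), or what happens after an error that is not corrected.

In this paper we answer both questions for the exact model. Section 2 characterizes the correctable patterns of errors, and also treats errors in $\rho_k$. Section 3 gives a quantity that is conserved by two-term iterations, and shows that certain slow two-term sequences remain slow under small perturbations when $m$ steps are kept. Section 4 shows that the smallest patterns which are not correctable can lead from the standard start to slow convergence. In those examples the function is quadratic, the model is exact, and only $m$ searches of the whole infinite calculation are inexact, by arbitrarily small amounts.

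## 2. Quadratic Model for $Span(g_k,s_{k-1},\dots,s_{k-m})$

In this section we find the patterns of errors that are corrected. Steps with negative indices are omitted from (1.3).

**Algorithm 2.1**

Step 1 *Given $x_0\in\Re^n$ and $m\ge1$, set $k=0$.*

Step 2 *If $g_k=0$ then stop. Let $\hat x_{k+1}$ minimize $f$ on $x_k+\Omega_k$, and set $d_k=\hat x_{k+1}-x_k$.*

Step 3 *Choose $\alpha_k>0$, set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.*

For $m=1$ and $m=2$, Step 2 solves the models (2.10) and (4.6) of [12] with the true curvature in place of its estimate. We call

$$\epsilon_{k+1}=1-\alpha_k=g_{k+1}^Td_k/g_k^Td_k \tag{2.1}$$

the error of search $k+1$, and we set $\epsilon_0=0$. Errors are always less than one. The point $x_k$ is *exact* if $\epsilon_k=0$. The strong Wolfe conditions with constants $b_1<\frac12$ and $b_2$ hold whenever $|\epsilon_{k+1}|\le\min[b_2,1-2b_1]$.

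Let $c_0=x_0,c_1,\dots,c_\nu$ be the conjugate gradient points, where $c_\nu$ is the first one that solves (1.1). Define

$$r_j=\nabla f(c_j),\quad \sigma_j=\|r_j\|,\quad p_j=c_{j+1}-c_j,\quad \Delta_j=p_j^TAp_j,\quad u_j=p_j/\Delta_j .$$

We use the following standard facts [6]. The $r_j$ are mutually orthogonal, the $u_j$ are mutually conjugate, and $c_{j+1}$ minimizes $f$ on $x_0+\mathrm{span}\{u_0,\dots,u_j\}$. With $u_{-1}=0$,

$$r_j=\sigma_j^2(u_{j-1}-u_j),\qquad Au_j=(r_{j+1}-r_j)/\Delta_j . \tag{2.2}$$

Any positive numbers $\sigma_j,\Delta_j$ $(0\le j<n)$ can occur. To see this, let $e_0,\dots,e_{n-1}$ be the coordinate vectors, put $r_j=\sigma_je_j$ and $r_n=0$, and take $g_0=r_0$ and

$$A=\sum_{j=0}^{n-1}\frac{(r_{j+1}-r_j)(r_{j+1}-r_j)^T}{\Delta_j}. \tag{2.3}$$

The vectors $u_j=-\sum_{i\le j}e_i/\sigma_i$ then satisfy (2.2), and $A^{-1}=\sum_j\Delta_ju_ju_j^T$.

**Theorem 2.2** *Let the errors $\epsilon_1,\epsilon_2,\dots$ be given. Algorithm 2.1 gives $\hat x_k=c_k$ $(1\le k\le\nu)$ for every problem (1.1) and every $x_0$ if and only if, for every $k>m$,*

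$$\epsilon_k\epsilon_{k-1}\cdots\epsilon_{k-m+2}=0\qquad\text{or}\qquad\epsilon_{k-m+1}=\epsilon_{k-m}=0. \tag{2.4}$$

*The product has $m-1$ factors, and equals one if $m=1$.*

**Proof** Clearly $\hat x_1=c_1$. Assume that $\hat x_j=c_j$ for $1\le j\le k$, where $k<\nu$. Then

$$c_j-x_j=\epsilon_jd_{j-1},\qquad g_j=(1-\epsilon_j)r_j+\epsilon_jg_{j-1}\qquad(1\le j\le k), \tag{2.5}$$

and $d_j=p_j+\epsilon_jd_{j-1}$ for $j<k$. Put $i=\max[0,k-m]$. The stored steps span

$$V=\mathrm{span}\{d_i,u_{i+1},\dots,u_{k-1}\},$$

and $c_k\in x_k+V$. Also $x_k+\Omega_k$ lies in the affine space on which $c_{k+1}$ is the unique minimizer. Hence $\hat x_{k+1}=c_{k+1}$ if and only if $u_k\in\Omega_k$.

By (2.2) and (2.5), modulo $\mathrm{span}\{u_{i+1},\dots,u_{k-1}\}$,

$$g_k\equiv-(1-\epsilon_k)\sigma_k^2u_k+\epsilon_k\cdots\epsilon_{i+2}\,v,\qquad v=(1-\epsilon_{i+1})\sigma_{i+1}^2u_i+\epsilon_{i+1}g_i .$$

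Both $v$ and $d_i$ lie in $\mathrm{span}\{u_0,\dots,u_i\}$. Therefore

$$\hat x_{k+1}=c_{k+1}\iff\epsilon_k\cdots\epsilon_{i+2}\,v\in\mathrm{span}\{d_i\}. \tag{2.6}$$

The right hand side holds if the product vanishes. It also holds if $i=0$ or $\epsilon_{i+1}=\epsilon_i=0$, since then $v$ and $d_i\ne0$ are multiples of $u_i$. This proves sufficiency.

Now let $k$ be the first index at which (2.4) fails, and take a problem with $\nu>k$. There are three cases.

If $\epsilon_{i+1}=0\ne\epsilon_i$, then $v$ is a nonzero multiple of $u_i$, while $d_i$ has a nonzero component along $u_{i-1}$.

If $\epsilon_{i+1}\ne0=\epsilon_i$, then $d_i=p_i$, while $v$ has a nonzero component along $u_{i-1}$.

If both errors are nonzero, then $i=1$, for otherwise (2.4) would fail at $k-1$. Here $d_1=\Delta_1u_1+\epsilon_1\Delta_0u_0$. The coefficient of $u_1$ in $v$ is strictly increasing in $\sigma_2$, and that of $u_0$ is independent of $\sigma_2$. Thus $v\in\mathrm{span}\{d_1\}$ for at most one value of $\sigma_2$, and (2.3) allows us to choose another.

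In each case (2.6) gives $\hat x_{k+1}\ne c_{k+1}$. QED

Apart from the initial iterations, (2.4) says the following for $m\ge2$. A run of inexact searches has length at most $m-1$, and a run of length $m-1$ is preceded by two exact searches. The sizes of the errors play no role. Under this condition every exact point is a conjugate gradient point, and the first exact search with index at least $\nu$ finds the solution. For $m=1$, no error is allowed.

The condition is stronger if the curvature is also estimated. Let $\bar x_k$ minimize $f$ on $x_k+V$, where $V$ is the span of the stored steps and $g_k\notin V$. Replace $g_k^TAg_k$ by any $\rho_k$ that keeps the model positive definite. Eliminating the variables in $V$ gives

$$d_k=(\bar x_k-x_k)+\theta_k(\hat x_{k+1}-\bar x_k), \tag{2.7}$$

where $\theta_k$ is the ratio of the true Schur complement to that of the model. Every $\theta_k>0$ can occur.

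**Theorem 2.3** *Let $E$ be a set of positive integers. Use (2.7) in Algorithm 2.1, with arbitrary $\alpha_k,\theta_k>0$ if $k+1\in E$, and with $\alpha_k=\theta_k=1$ otherwise. Then $\hat x_k=c_k$ $(1\le k\le\nu)$ for all problems, starting points and such choices if and only if every $m+1$ consecutive positive integers include two that are not in $E$.*

**Proof** Let $l(j)$ be the largest integer in $[0,j]$ outside $E$. Suppose the condition holds. We show inductively that $x_j$ is an affine combination of $c_{l(j)},\dots,c_j$ with a nonzero weight on $c_j$.

Assume this for $j\le k<\nu$. Then $V\subset\mathrm{span}\{u_0,\dots,u_{k-1}\}$, with equality if $k\le m$. If $k>m$, there is $l'\notin E$ with $k-m\le l'<l(k)$, and $V$ contains $u_{l'},\dots,u_{k-1}$. In both cases $V$ contains $c_k-x_k$, and $g_k$ is a nonzero multiple of $u_k$ modulo $V$. Thus $\bar x_k=c_k$ and $\hat x_{k+1}=c_{k+1}$, and (2.7) completes the induction.

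Conversely, let $\{k-m,\dots,k\}$ be the first set that violates the condition. If its last $m$ elements are in $E$, Theorem 2.2 applies. Otherwise it has exactly one element $l\notin E$, and $l>k-m$. Use $(\alpha,\theta)=(1,\frac12)$ at the indices of $E$ below $l$, and $(\frac12,1)$ at those above $l$. Take a problem with $\nu>k$.

Then $x_j=c_j-\frac12p_{j-1}$ for $k-m\le j<l$. Hence every nonzero combination of $s_{k-m},\dots,s_{l-1}$ has a nonzero component along some $u_j$ with $j\le l-2$. The other stored steps span $\mathrm{span}\{u_l,\dots,u_{k-1}\}$. Modulo this space, $g_k$ is a combination of $u_k$ and $u_{l-1}$ with nonzero coefficients. So $u_k\notin\Omega_k$. As $c_k\in x_k+V$, we have $\hat x_{k+1}\ne c_{k+1}$. QED

## 3. An Invariant and Convergence Analysis

In this section we study Algorithm 2.1 after the last inexact search. Put $q_j=s_j/s_j^TAs_j$. If $x_{j+1}$ is exact, then $g_{j+1}\perp\Omega_j$ and

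$$g_j^Tq_j=-1,\qquad g_{j+1}=g_j+\frac{Aq_j}{q_j^TAq_j},\qquad F(x_j)-F(x_{j+1})=\frac1{q_j^TAq_j}. \tag{3.1}$$

If $x_j$ is also exact, then $s_j$ is conjugate to the previous $m$ steps. Consequently, when $x_{j-m+1},\dots,x_{j+1}$ are exact,

$$q_j=q_{j-1}-\frac{g_j}{\|g_j\|^2}+\varphi_j,\qquad \varphi_j=\sum_{i=2}^m\frac{g_j^T(g_{j-i+1}-g_{j-i})}{\|g_j\|^2}\,q_{j-i}. \tag{3.2}$$

Here we used $g_j^Tg_{j-1}=0$. Note that $g_j^T\varphi_j=0$, and that $\varphi_j=0$ if $m=1$.

For a pair $(g,q)$ with $g\ne0$ and $g^Tq=0$, define $\Phi_A(g,q)=(g',q')$ by

$$q'=q-g/\|g\|^2,\qquad g'=g+Aq'/q'^TAq'. \tag{3.3}$$

Then $g^Tq'=-1$ and $g'^Tq'=0$. Relations (3.1) and (3.2) say that

$$(g_{j+1},q_j)=\Phi_A(g_j,q_{j-1}+\varphi_j). \tag{3.4}$$

With $R=(zI-A)^{-1}$, let

$$X=g^TRg,\quad Y=q^TARq,\quad Z=g^TARq,\qquad D(z)=Z^2+Z-zXY. \tag{3.5}$$

Since $g^Tq=0$, we have $Z=zg^TRq$, so

$$J(g,q):=-D'(0)=(g^TA^{-1}g)\|q\|^2+g^TA^{-1}q. \tag{3.6}$$

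For the standard conjugate gradient sequence $J=0$, which is equivalent to the formula in [6] for the decrease of the Euclidean error. Expressions of the type (3.5), and the Wronskian used below, are familiar in the theory of Jacobi operators [13].

**Lemma 3.1** *The map $\Phi_A$ preserves $D$, and hence $J$. It is a bijection of the set of pairs with $g^Tq=0$ and $J\ne0$.*

**Proof** Let $h=1/\|g\|^2$ and $\tau=1/q'^TAq'$, and use $AR=zR-I$. Replacing $q$ by $q'$ changes $Y$ and $Z$ to

$$Y'=Y-2hZ+h^2zX-h,\qquad \tilde Z=Z-hzX+1 .$$

Replacing $g$ by $g'$ then changes $X$ and $\tilde Z$ to

$$X'=X+2\tau\tilde Z+\tau^2zY'-\tau,\qquad Z'=\tilde Z+\tau zY'-1 .$$

Expansion gives

$$Z'^2+Z'-zX'Y'=\tilde Z^2-\tilde Z-zXY'=Z^2+Z-zXY .$$

If $J\ne0$, both vectors of the pair are nonzero. The inverse map is given by $g=g'-Aq'/q'^TAq'$ and $q=q'+g/\|g\|^2$. QED

A large value of $J$ forces slow progress. Let $\lambda>0$ be a lower bound for the eigenvalues of $A$, and put $\chi=\lambda(g^TA^{-1}g)\|q\|^2$. The Cauchy–Schwarz inequality gives $|\lambda J-\chi|\le\sqrt\chi$. Hence

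$$\chi\ge4\ \Rightarrow\ \lambda J\ge\chi/2,\qquad\quad \lambda J\ge2\ \Rightarrow\ \chi\ge\lambda J/2. \tag{3.7}$$

For the pair $(g_{j+1},q_j)$, the decrease in (3.1) is at most $1/(\lambda\|q_j\|^2)=F(x_{j+1})/\chi$. Thus, if $x_{j+1}$ is exact and $\lambda J(g_{j+1},q_j)\ge2$,

$$F(x_{j+1})\ge\Big(1-\frac2{\lambda J(g_{j+1},q_j)}\Big)F(x_j). \tag{3.8}$$

For $m\ge2$ the terms $\varphi_j$ can change $J$. We control them through the expansion of $D$ at infinity.

**Lemma 3.2** *Let $(g_j,q_{j-1})$, $-\infty<j<\infty$, be an orbit of $\Phi_A$ with $J\ne0$. If $M\ge1$ and $D(z)=O(z^{-M-1})$ as $z\to\infty$, then, for all $j$,*

$$g_j^Tg_{j-i}=0\quad(1\le i\le M),\qquad g_j^Tq_{j-i}=0\quad(1\le i\le M+1). \tag{3.9}$$

**Proof** The second assertion follows from the first, (3.3) and $g_j^Tq_{j-1}=0$.

Let $\tau_j=1/q_j^TAq_j$. Evaluated at $(g_j,q_{j-1})$, the coefficient of $z^{-1}$ in $D$ is $-g_j^Tg_{j-1}/\tau_{j-1}$. This proves the first assertion for $i=1$. Assume it for $1\le i\le l$, where $l<M$. As the indices can be shifted, it suffices to prove $g_{-1}^Tg_l=0$.

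From (3.3),

$$\frac{Ag_j}{\|g_j\|^2}=\frac{g_j-g_{j-1}}{\tau_{j-1}}-\frac{g_{j+1}-g_j}{\tau_j}. \tag{3.10}$$

Define $G_{i,j}=g_i^TRg_j$ and the Wronskian

$$H_j=(G_{0,j}G_{-1,j+1}-G_{0,j+1}G_{-1,j})/\tau_j .$$

Multiplying (3.10) by $g_0^TR$ and by $g_{-1}^TR$, we obtain

$$H_j-H_{j-1}=(G_{0,j}\,g_{-1}^Tg_j-G_{-1,j}\,g_0^Tg_j)/\|g_j\|^2. \tag{3.11}$$

Evaluate $X,Y,Z$ at $(g_0,q_{-1})$ and write $\tau=\tau_{-1}$. Then

$$G_{0,0}=X,\qquad G_{-1,0}=X-\tau Z,\qquad G_{-1,-1}=X-2\tau Z+\tau^2zY-\tau .$$

It follows that $H_0=H_{-1}-G_{-1,0}=\tau D$. By (3.11), $H_j=\tau D$ for $0\le j\le l-1$.

Take $j=\lfloor l/2\rfloor$ and expand $R=\sum_{p\ge0}A^pz^{-p-1}$. By (3.10), $A^pg_i$ is a combination of $g_{i-p},\dots,g_{i+p}$ with nonzero extreme coefficients. The induction hypothesis therefore gives nonzero constants $a,a'$ such that

$$G_{0,j}=az^{-j-1}+O(z^{-j-2}),\qquad G_{-1,j+1}=a'(g_{-1}^Tg_l)z^{j-l}+O(z^{j-l-1}).$$

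It also shows that $G_{0,j+1}$ and $G_{-1,j}$ are $O(z^{j-l-1})$, so their product is $O(z^{-l-2})$. Consequently

$$\tau\tau_jD(z)=aa'(g_{-1}^Tg_l)z^{-l-1}+O(z^{-l-2}).$$

Since $l+1\le M$, we conclude that $g_{-1}^Tg_l=0$. QED

If (3.9) holds over twice the length of the memory, the terms $\varphi_j$ die out on nearby sequences. This gives the following stability result.

**Lemma 3.3** *Let $m\ge2$, let $\bar A$ be positive definite, and let $(\bar g_j,\bar q_{j-1})$ be an orbit of $\Phi_{\bar A}$ with $J=\bar J>0$ and $D(z)=O(z^{-2m})$. Given $j_0$, there is $\gamma>0$ with the following property. Suppose Algorithm 2.1 is applied with $\|A-\bar A\|\le\gamma$, all points $x_j$ with $j\ge j_0$ are exact, and, for some $\sigma>0$,*

$$\|g_j/\sigma-\bar g_j\|\le\gamma\qquad(j_0\le j\le j_0+4m). \tag{3.12}$$

*Then the algorithm never stops, and $J(g_{j+1},q_j)\ge\bar J/2$ for all $j\ge j_0$.*

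**Proof** Let $D_i$ be the coefficient of $z^{-i}$ in $D$, and define the smooth map

$$\Psi(A,g,q)=(A-\bar A,\ J-\bar J,\ D_1,\dots,D_{2m-1}).$$

It is preserved by $\Phi_A$. It is also preserved by the scaling $(g,q)\mapsto(tg,q/t)$, which commutes with $\Phi_A$. Let

$$\mathcal K_r=\{(A,g,q):\ \|g\|=1,\ g^Tq=0,\ \|\Psi\|\le r\}.$$

For small $r\le\bar J/2$ this set is compact, because (3.6) bounds $\|q\|$. As $r\to0$, the distance of its points from $\mathcal K_0$ tends to zero uniformly.

Put $\Psi_j=\Psi(A,g_j,q_{j-1})$ and

$$\omega_j=\max_{2\le i\le m}|g_j^Tg_{j-i}|/\|g_j\|^2 .$$

Call an index $j\ge j_0+m$ *good* if $g_j\ne0$, $\|\Psi_j\|\le r$ and $\omega_j\le r$. We claim that there are $r>0$ and $C$ such that, if $j-3m,\dots,j-1$ are good, then $g_j\ne0$ and

$$\|\Psi_j-\Psi_{j-1}\|\le C\omega_{j-1},\qquad \omega_j\le\tfrac12\max_{2\le i\le m}\omega_{j-i}. \tag{3.13}$$

To prove this, scale so that $\|g_{j-2m}\|=1$. By (3.1), $g_{i-1}$ is a continuous nonvanishing function of $(A,g_i,q_{i-1})$. By compactness, $\|g_{i-1}\|/\|g_i\|$ is bounded above and away from zero at good indices. So, at the $3m$ indices in question, $g_i$ and $q_{i-1}$ are bounded and $\|g_i\|$ is bounded away from zero. These bounds do not depend on $j$ or on small $r$.

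It follows from (3.2) that $\varphi_i=O(\omega_i)$ for $j-2m\le i<j$. By (3.4) and Lemma 3.1,

$$\Psi_j=\Psi(A,g_{j-1},q_{j-2}+\varphi_{j-1}),$$

which gives the first inequality in (3.13).

Next, (3.4) and compactness show that, as $r\to0$, the pairs with indices $j-2m,\dots,j$ become uniformly close to an orbit of $\Phi_{\bar A}$ starting in $\mathcal K_0$. Thus $\|g_j\|$ is bounded away from zero. Moreover, Lemma 3.2 with $M=2m-1$ shows that

$$\max_{1\le i\le2m}|g_j^Tq_{j-i}|\to0\quad\text{uniformly as } r\to0. \tag{3.14}$$

For $2\le i\le m$, the vector $g_j$ is orthogonal to $q_{j-i}$ and $q_{j-i-1}$, as both lie in $\Omega_{j-1}$. Hence (3.2) at the index $j-i$ gives

$$g_j^Tg_{j-i}=\|g_{j-i}\|^2\,g_j^T\varphi_{j-i}.$$

By (3.14), the right hand side is at most $o(1)\,\omega_{j-i}$ in modulus. This proves the claim.

Fix such an $r$, and let $r'=r/(1+4mC)$. If $\gamma$ is small, then (3.12), the relation $s_j=A^{-1}(g_{j+1}-g_j)$ and Lemma 3.2 give $\|\Psi_j\|\le r'$ for $j_0<j<j_0+4m$, and $\omega_j\le r'$ for $j_0+m\le j<j_0+4m$. We now apply (3.13) inductively. The bound on $\omega_j$ is halved every $m$ iterations, so the sum of the $\omega_j$ from $j_0+m$ onwards never exceeds $4mr'$. Therefore $\|\Psi_j\|\le r'+4mCr'=r$, and every later index is good. In particular $|J-\bar J|\le\bar J/2$ throughout. QED

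## 4. Examples and Discussion

Every violation of (2.4) contains one of two patterns of inexact searches, the second of which is needed only for $m\ge2$:

$$\text{(I)}\quad\{l+1,\dots,l+m\},\qquad\qquad\text{(II)}\quad\{l-1\}\cup\{l+1,\dots,l+m-1\}.$$

Each has $m$ elements. Suppose the errors are nonzero exactly on one of these sets, with $l\ge1$ in (I) and $l\ge2$ in (II). Let $k$ be its largest element, and assume $\nu>k$. We first calculate $x_{k+1}$.

The proof of Theorem 2.2 gives $\hat x_j=c_j$ for $j\le k$, and $c_k\in x_k+\Omega_k$. The steps $s_l,\dots,s_{k-1}$ span $U=\mathrm{span}\{u_l,\dots,u_{k-1}\}$. By (2.5), modulo $U$ the gradient $g_k$ is a nonzero multiple of $u_k-\eta u_{l-1}$, where

$$\eta=\frac{\epsilon_{l+1}\cdots\epsilon_k\,\sigma_l^2}{(1-\epsilon_k)\sigma_k^2}. \tag{4.1}$$

In case (I), put $w=u_{l-1}$. In case (II), $\Omega_k$ also contains $s_{l-1}=p_{l-1}+\epsilon_{l-1}p_{l-2}$. We then let $w$ be the component of $u_{l-1}$ conjugate to $s_{l-1}$, which is a nonzero multiple of $u_{l-2}-\epsilon_{l-1}u_{l-1}$.

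In both cases $\tilde u=u_k-\eta w$ is conjugate to the stored steps and spans $\Omega_k$ together with them. The vector $r_k$ is orthogonal to those steps, and $r_k^T\tilde u=-1$. Therefore

$$x_{k+1}=c_k+\tilde u/\tilde u^TA\tilde u. \tag{4.2}$$

Our first example concerns the two dimensional subspace.

**Theorem 4.1** *Let $m=1$, $\kappa>18000$ and $0<\epsilon^2\le30/\kappa$. Let $\epsilon_2=\epsilon$, and let all other searches be exact. There are a problem (1.1) with $n=4$ and condition number at most $\kappa$, and a starting point, for which Algorithm 2.1 never stops and*

$$F(x_{j+1})\ge(1-18000/\kappa)F(x_j)\qquad(j\ge3).$$

*If $\epsilon^2=30/\kappa$, then also $F(x_3)\ge F(x_0)/4$.*

**Proof** Put $\mu=30/\kappa$, and use (2.3) with

$$(\sigma_j)=(\sqrt\mu/|\epsilon|,\ 1/|\epsilon|,\ 1,\ 1),\qquad(\Delta_j)=(\epsilon^{-2},\ \epsilon^{-2},\ 1,\ 1/\mu).$$

Then $\mathrm{tr}\,A=4+2\mu+\epsilon^2\le5$ and $\mathrm{tr}\,A^{-1}=\sum_j\Delta_j\|u_j\|^2\le6/\mu$. So the condition number is at most $\kappa$, and we may take $\lambda=\mu/6$.

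Apply (4.2) with $l=1$ and $k=2$. We find $\eta=1/[\epsilon(1-\epsilon)]$ and

$$s_2=u_1/\epsilon+t(u_2-\eta u_0),\qquad t=\frac{(1-\epsilon)^2}{1+(1-\epsilon)^2},\qquad s_2^TAs_2=1+t\le2 .$$

Since $|\epsilon|\le0.1$, the first coordinate of $s_2$ has modulus

$$\frac1{\sqrt\mu}\Big|1+\epsilon t-\frac{1-\epsilon}{1+(1-\epsilon)^2}\Big|\ge\frac{0.4}{\sqrt\mu}.$$

Hence $\|q_2\|^2\ge0.04/\mu$. Also $F(x_3)\ge F(c_3)=1/\mu$. For the pair $(g_3,q_2)$ this gives $\chi\ge\kappa/4500>4$, so $\lambda J\ge\kappa/9000$ by (3.7).

As $m=1$, (3.4) and Lemma 3.1 show that $J$ keeps this value, and (3.8) gives the rate. The last assertion follows from $F(x_0)=\sum_j\Delta_j$. QED

For $m\ge2$ we need an orbit to which Lemma 3.3 applies and which can be approached by a step of the form (4.2). Let $l\ge m+1$, and define two symmetric tridiagonal matrices.

- $T_1$ has order $l$, diagonal $(1,2,\dots,2,1)$ and off-diagonal $(-1,\dots,-1)$.
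- $T_2$ has order $m+1$, diagonal $(6,2,\dots,2,\frac{2m-1}{2m+1})$ and off-diagonal $(-\sqrt2,-1,\dots,-1)$.

They have the null vectors

$$(1,\dots,1)^T\qquad\text{and}\qquad(1/\sqrt2,3,5,\dots,2m+1)^T. \tag{4.3}$$

These vectors are positive, so both matrices are positive semidefinite by the Perron–Frobenius theorem. Their eigenvalues are at most $6+\sqrt2$.

Let $A_i=T_i+\mu I$, and let $a_i$ be the first coordinate vector of block $i$. For $\bar A=A_1\oplus A_2$ and either choice of sign, define

$$\bar w=\pm\sqrt2A_1^{-1/2}a_1,\qquad \bar d=\bar w-a_2,\qquad \bar g=a_2+\frac{\bar A\bar d}{8+\mu},\qquad\bar q=-\frac4{4+\mu}\,\bar d. \tag{4.4}$$

We have $\bar d^T\bar A\bar d=8+\mu$, and hence $\bar g^T\bar q=0$.

**Lemma 4.2** *Let $m\ge2$, $l\ge m+1$, $N=l(m+1)^3$ and $0<\mu\le1/(16N)$. The pair $(\bar g,\bar q)$ satisfies $D(z)=O(z^{-2m})$ and $J\ge1/(8N\mu^2)$.*

**Proof** Let $R=(zI-\bar A)^{-1}$, and put

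$$P=a_2^TRa_2,\qquad W=2a_1^TRa_1,\qquad t=-4/(4+\mu),\qquad h=8+\mu .$$

Then $B:=\bar d^T\bar AR\bar d=zP-1+W$, and the quantities (3.5) are

$$X=P+\frac{1-2zP}h+\frac{zB}{h^2},\qquad Y=t^2B,\qquad Z=tz\Big(\frac Bh-P\Big).$$

They give $Z^2-zXY=t^2z[P(1-W)-B/h]$. Write $\zeta=z-\mu$. Since $(1-t)/h=1/(4+\mu)$, we obtain

$$D(z)=\frac{tz}{4+\mu}\Big\{P\,[\zeta-4-4(1-W)]-(1-W)\Big\}. \tag{4.5}$$

Let $S=O(1/\zeta)$ solve $S=1/(\zeta-2-S)$. If $T_1$ and $T_2$ were continued indefinitely with diagonal entries $2$ and off-diagonal entries $-1$, their continued fractions would give

$$W=\frac2{\zeta-1-S}=\frac{2S}{1+S},\qquad \frac1P=\zeta-6-2S=\frac1S-S-4 .$$

Because $\zeta-4=(1-S)^2/S$, these values make the braces in (4.5) vanish.

The finite and infinite matrices have the same moments $a_i^TT_i^pa_i$ for $p\le2m$. Thus the true $P$ and $W$ differ from these values by $O(z^{-2m-2})$. By (4.5), $D(z)=O(z^{-2m})$.

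The null vectors (4.3) give

$$a_1^TA_1^{-1}a_1\ge\frac1{l\mu},\qquad a_2^TA_2^{-1}a_2\ge\frac3{8(m+1)^3\mu}.$$

Since $t^2\ge\frac12$, it follows that

$$\|\bar q\|^2\ge\frac1{l\mu},\qquad \bar g^T\bar A^{-1}\bar g=a_2^TA_2^{-1}a_2-\frac1h\ge\frac1{4(m+1)^3\mu}.$$

With $\lambda=\mu$ we have $\chi\ge1/(4N\mu)\ge4$, and (3.7) completes the proof. QED

We can now prove the main lower bound.

**Theorem 4.3** *Let $m\ge2$, $l\ge m+1$, $K=1024\,l(m+1)^3$ and $\kappa>K$. Prescribe any nonzero errors on the set (I) or on the set (II), let all other searches be exact, and let $k$ be the index of the last inexact search. There are a problem (1.1) with $n=k+m+1$ and condition number at most $\kappa$, and a starting point, for which Algorithm 2.1 never stops and*

$$F(x_{j+1})\ge(1-K/\kappa)F(x_j)\qquad\text{for all } j>k. \tag{4.6}$$

**Proof** Put $\mu=16/\kappa$, so that Lemma 4.2 applies. We join $A_1$ and $A_2$ weakly through a middle block, show that the iterates approach the orbit of (4.4), and apply Lemma 3.3.

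*The first block.* The eigenvalues of $A_1$ are simple, and $\bar w$ is cyclic for $A_1$, that is, it has a nonzero component along every eigenvector. We choose a cyclic unit vector $e$ such that $\bar w$ is parallel to

$$A_1^{-1}e\quad\text{in case (I)},\qquad\qquad e-(1-\epsilon_{l-1})\frac{A_1^{-1}e}{e^TA_1^{-1}e}\quad\text{in case (II)}. \tag{4.7}$$

In case (I) we normalize $A_1\bar w$. In case (II), let $e(\xi)$ be the normalization of $A_1(A_1-\xi I)^{-1}\bar w$. The function $\xi\,e(\xi)^TA_1^{-1}e(\xi)$ extends continuously to the real line, with value $1$ at each eigenvalue. It tends to $\pm\infty$ as $\xi\to\pm\infty$. So it takes the value $1-\epsilon_{l-1}\ne1$ at some $\xi$ that is not an eigenvalue, and $e=e(\xi)$ has the required properties.

Apply the Lanczos process to $A_1$ and $e$, reverse the order of the vectors, and adjust their signs. This gives an orthonormal basis $e_0,\dots,e_{l-1}=e$ in which $A_1$ is tridiagonal with negative off-diagonal entries. We use these coordinates for the first block.

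*The matrix.* Let $A_0$ be tridiagonal of order $k-l\ge1$, with diagonal entries $3$ and off-diagonal entries $-1$. From now on $\bar A=A_1\oplus A_0\oplus A_2$, so that $a_2=e_k$. Extend the vectors (4.4) by zeros in the middle block, which changes neither $D$ nor $J$. For $\delta,t>0$, define

$$A=\bar A-\delta(e_{l-1}e_l^T+e_le_{l-1}^T)-t\delta(e_{k-1}e_k^T+e_ke_{k-1}^T), \tag{4.8}$$

and choose $x_0$ so that $g_0=e_0$. We shall fix $t$ and let $\delta\to0$. For small $\delta$ the eigenvalues of $A$ lie in $[\mu/2,8]$, so its condition number is at most $\kappa$.

*The first exact point after the errors.* Denote the off-diagonal entries of $A$ by $-\beta_0,-\beta_1,\dots$, and its leading submatrix of order $j$ by $A^{(j)}$. Cramer's rule and (2.2) give

$$r_j=\sigma_je_j,\qquad\sigma_j=\frac{\beta_0\cdots\beta_{j-1}}{\det A^{(j)}},\qquad u_j=-\sum_{i\le j}e_i/\sigma_i .$$

For $j<l$, $\sigma_j$ is independent of $\delta$ and $t$. For $l\le j<k$, $\sigma_j/\delta$ has a positive limit, and so does $\sigma_k/(t\delta^2)$. These limits are independent of $t$.

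The vector $u_{l-1}$ lies in the first block, and $A_1u_{l-1}$ is parallel to $e$ by (2.2). Hence

$$u_{l-1}=-\frac{A_1^{-1}e}{\sigma_{l-1}\,e^TA_1^{-1}e},\qquad u_{l-2}=u_{l-1}+\frac e{\sigma_{l-1}} .$$

By (4.7), the vector $w$ in $\tilde u=u_k-\eta w$ is a fixed nonzero multiple of $\bar w$.

By (4.1), $\eta\sigma_k$ tends to a nonzero constant divided by $t$. Also $\sigma_ku_k\to-e_k$. We can therefore choose $t$, and the sign in (4.4), so that $\sigma_k\tilde u\to\bar d$. Then (4.2) gives

$$g_{k+1}/\sigma_k\to\bar g,\qquad (x_{k+1}-c_k)/\sigma_k\to\bar d/(8+\mu). \tag{4.9}$$

*The following iterations.* Let $(\bar g_j,\bar q_{j-1})$ be the orbit of $\Phi_{\bar A}$ with $(\bar g_{k+1},\bar q_k)=(\bar g,\bar q)$. It vanishes in the middle block, and satisfies (3.9) with $M=2m-1$. Put $s'_k=x_{k+1}-c_k$, and $s'_j=s_j$ for $j>k$.

We show by induction that, for each fixed $j>k$, $g_j/\sigma_k\to\bar g_j$ and $s'_{j-1}/\sigma_k$ tends to a nonzero multiple of $\bar q_{j-1}$. The case $j=k+1$ is (4.9).

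Recall that $s_l,\dots,s_{k-1}\in U$, that $k+1-m\ge l$, and that $s_k-s'_k$ is a multiple of $s_{k-1}$. Since $m\ge2$,

$$\mathrm{span}\{g_j,s'_{j-1}\}\ \subset\ \Omega_j\ \subset\ U+\mathrm{span}\{g_j,s'_{j-1},\dots,s'_{\max[k,j-m]}\}. \tag{4.10}$$

The vectors $\delta u_l,\dots,\delta u_{k-1}$ tend to a basis of the middle block. The other spanning vectors, divided by $\sigma_k$, tend to $\bar g_j$ and to nonzero multiples of the corresponding $\bar q_i$. By (3.9), these $\bar q_i$ are mutually conjugate and orthogonal to $\bar g_j\ne0$. So the limiting vectors are linearly independent. The minimizing steps from $x_j$ in the two outer spaces of (4.10), divided by $\sigma_k$, therefore converge to the minimizing steps of the limiting problems.

Both limiting steps equal $\bar q_j/\bar q_j^T\bar A\bar q_j$. Indeed, this vector lies in the smaller limiting space, and the resulting gradient $\bar g_{j+1}$ is orthogonal to the larger one by (3.9).

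The three minimizing steps are $A$-orthogonal projections of one vector onto nested spaces. By Pythagoras' theorem, $s_j/\sigma_k$ has the same limit as the other two. This completes the induction.

*Conclusion.* For small $\delta$, Lemma 3.3 applies with $j_0=k+1$ and $\sigma=\sigma_k$. With $\lambda=\mu/2$, Lemma 4.2 gives

$$\lambda J(g_{j+1},q_j)\ge\frac1{32N\mu}=\frac{2\kappa}K>2\qquad(j>k).$$

Now (4.6) follows from (3.8). QED

The order of $\kappa$ in Theorems 4.1 and 4.3 is best possible. Since $g_j\in\Omega_j$, every exact iteration multiplies $F$ by at most the steepest descent factor $[(\kappa-1)/(\kappa+1)]^2$. For periodic schedules of exact searches, we obtain the following alternative.

**Corollary 4.4** *Let $m\ge2$, and allow inexact searches in Algorithm 2.1 only on a periodic set $E$ of positive integers. Exactly one of the following holds.*

*(a) For all problems (1.1), starting points and errors on $E$, we have $\hat x_k=c_k$ for $1\le k\le\nu$.*

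*(b) There are $m$ indices in $E$ and a constant $K$ such that, for any nonzero errors at these indices alone and any $\kappa>K$, some problem with condition number at most $\kappa$ gives an infinite sequence that satisfies (4.6) after the last error.*

*The least density of exact searches for which (a) is possible is $2/3$ if $m=2$, and $1/(m-1)$ if $m\ge3$.*

**Proof** If errors that are nonzero on all of $E$ satisfy (2.4), then so do all errors supported on $E$, and Theorem 2.2 gives (a). Otherwise $E$ contains (I) or (II). By periodicity it does so with $l\ge m+1$, and Theorem 4.3 gives (b). The two cases exclude each other, since under (a) a calculation with finitely many errors terminates.

Under (2.4), a run of at most $m-2$ errors needs one exact search before it, and a run of $m-1$ errors needs two. The least density is therefore $\min[1/(m-1),\,2/(m+1)]$, and it is attained by repeating one of these two blocks. QED

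These results separate the two subspaces of [12]. With the exact model, the two dimensional subspace cannot guarantee the correction of even one error. The three dimensional subspace corrects errors of any size that are separated by two exact searches. Two arbitrarily small errors that are closer together can reduce it to the order of steepest descent. In general, taking $l=m+1$ and pattern (I) gives an example in $3m+2$ variables with $K=1024(m+1)^4$.

The lower bounds have some limits. They concern exact arithmetic, the true curvature and no restarts, and they do not cover the particular estimates of $\rho_k$ or the simplified three dimensional models tested in [12]. We do not claim that the dependence of $K$ on $m$ is optimal. Finally, the slow phase in Theorem 4.3 begins after an initial decrease of $F$ that we have not bounded, so that theorem concerns the eventual number of iterations per digit. Theorem 4.1 also gives a lower bound at fixed accuracy when $m=1$. For $m\ge2$, the line search accuracy needed to gain a fixed number of digits in $O(\sqrt\kappa)$ iterations remains to be determined.

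## References

[1] A. Ansari-Önnestam and A. Forsgren, "Finite Newton-step generation via subspace quasi-Newton methods for quadratic problems", arXiv:2407.03072.

[2] E.E. Cragg and A.V. Levy, "Study on a supermemory gradient method for the minimization of functions", *J. Optim. Theory Appl.* 4 (1969) 191-205.

[3] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method", *IBM J. Res. Develop.* 16 (1972) 431-433.

[4] Y.H. Dai and C.X. Kou, "A Barzilai-Borwein conjugate gradient method", *Sci. China Math.* 59 (2016) 1511-1524.

[5] L.C.W. Dixon, "Conjugate gradient algorithms: quadratic termination without linear searches", *J. Inst. Math. Appl.* 15 (1975) 9-18.

[6] M.R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems", *J. Res. Nat. Bur. Standards* 49 (1952) 409-436.

[7] A.V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning", *SIAM J. Matrix Anal. Appl.* 29 (2007) 1267-1280.

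[8] I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter", arXiv:2611.00727, 2026.

[9] A. Miele and J.W. Cantrell, "Study on a memory gradient method for the minimization of functions", *J. Optim. Theory Appl.* 3 (1969) 459-470.

[10] L. Nazareth, "A conjugate direction algorithm without line searches", *J. Optim. Theory Appl.* 23 (1977) 373-387.

[11] M.J.D. Powell, "Some convergence properties of the conjugate gradient method", *Mathematical Programming* 11 (1976) 42-49.

[12] J. Stoer and Y. Yuan, "A subspace study on conjugate gradient algorithms", *Z. Angew. Math. Mech.* 75 (1995) 69-77.

[13] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices* (American Mathematical Society, Providence, 2000).

[14] Y. Yuan, "Analysis on the conjugate gradient method", *Optimization Methods and Software* 2 (1993) 19-29.
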